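# IDENTIFIABILITY OF OVERCOMPLETE ICA MODELS FROM SHORT STATIONARY BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear ICA with $p$ sensors and $m$ sources when the source distributions stay fixed only within blocks of $k$ samples. Between blocks they may change in an arbitrary and mutually dependent way. For every mixing matrix we find, within a factor of two, the block length that guarantees identifiability for all non-normal sources, both without moment assumptions and with all moments finite. For almost every matrix and fixed $p$, this length is exponential in $m$ if only a fixed number of moments is assumed. It is at most $2m$ if all moments are finite. For the same matrices, even with i.i.d. data, a nontrivial bounded estimating function must involve exponentially many samples at a time.

## 1. INTRODUCTION

Eriksson and Koivunen [EK03, EK04], building on [KLR73], showed that among models with non-normal sources the mixing matrix of a linear ICA model is identifiable. Their theorem allows any number of sources and needs no moments. Later work has clarified the role of normal sources [WS24, For26].

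The theorem assumes that each source has one fixed distribution. Signals such as speech keep their distributions only briefly, and often change together. The pooled sources are then dependent, and the theorem does not apply. We ask how long the model has to hold for its conclusion to survive.

The answer depends on the two features that distinguish the theorem of [EK03]: the number of sources and the absence of moments. Consider two sensors and a generic mixing matrix.

- If $2m$ moments are finite, blocks of length $2m$ suffice.
- If only $q<m$ moments are assumed, blocks of length up to $2^{(m-q-1)/160}$ do not suffice.
- Blocks of length $2^{m+1}$ suffice without any moments.

The failure is exact: models with different matrices produce the same distribution of a whole block. Moment assumptions, which can be dropped from the stationary theory at no cost, thus decide here between linear and exponential block length.

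Nonstationarity has mostly been studied as an aid to separation in square models, under conditions on how the sources vary [PC01], including blocks of fixed length [BMNV22]. Dependent sources have been treated through restrictions on moments or cumulants [MZ22]. We impose no condition on the variation. This is closer to the identification of mixtures from grouped samples [VS19] and to the semiparametric view of [AC97]. We know of no earlier determination of the necessary block length in overcomplete ICA.

Section 2 defines the model. Section 3 gives the exact length at which one additional stationary source becomes visible. Section 4 contains the main theorems on identifiability, and Section 5 applies the method to i.i.d. data. Section 6 concludes, and the proofs are in the Appendix.

## 2. DEFINITIONS AND PROBLEM STATEMENT

Let $\mathsf A$ be a real $p\times m$ matrix, $p,m\ge2$, with columns $a_1,\dots,a_m$. All mixing matrices are *reduced*: their columns are nonzero and pairwise non-collinear. A block of observations is

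$$\mathbf X(i)=\mathsf A\mathbf S(i),\qquad i=1,\dots,k. \tag{1}$$

First a vector $M=(\mu_1,\dots,\mu_m)$ of probability laws on $\mathbb R$ is drawn from an arbitrary distribution. Given $M$, all the variables $\mathbf s_j(i)$ are independent, and $\mathbf s_j(i)$ has law $\mu_j$. Independent blocks reveal the joint law of $\mathbf X(1),\dots,\mathbf X(k)$, which we call the *block law*. The pair $(\mathsf A,M)$ is a *$k$-representation* of it. A deterministic $M$ gives the model of [EK03].

Source $j$ is *normal* if $\mu_j$ is almost surely a normal law, constants included. A representation is *proper* if none of its sources is normal. It has *order $q$* if $\mathrm E|\mathbf X(1)|^q<\infty$. Here $q\in\{0,1,2,\dots,\infty\}$, where $q=0$ means no assumption and $q=\infty$ means that all moments are finite.

We use two notions.

1. A law $\rho$ is *masked* along a vector $b$, at length $k$ and order $q$, if there are proper $k$-representations $(\mathsf A,M)$ and $(\mathsf A,M')$ of order $q$ such that $\mathsf A\mathbf S(i)+b\,\mathbf r(i)$ and $\mathsf A\mathbf S'(i)$ have the same block law. The $\mathbf r(i)$ are i.i.d. with law $\rho$ and independent of $\mathbf S$.

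2. The *identification length* $K_q(\mathsf A)$ is the least $k$ with the following property. Whenever a proper $k$-representation $(\mathsf A,M)$ of order $q$ has the same block law as a proper $k$-representation $(\mathsf B,N)$, the matrices have the same columns up to scale and order. The number of columns of $\mathsf B$ is unrestricted.

The property in the second definition passes from $k$ to $k+1$, and $K_q$ is non-increasing in $q$.

Two tuples $T=(t_1,\dots,t_k)$ and $T'=(t'_1,\dots,t'_k)$ of points of $\mathbb R^p$ are *$\mathsf A$-equivalent* if, for every column $a$, the lists $(a\cdot t_i)_i$ and $(a\cdot t'_i)_i$ agree up to order. Equivalent tuples that are not permutations of each other are called switching components in discrete tomography [MPŠ08]. The conditional characteristic function $\varphi(t)=\prod_j\hat\mu_j(a_j\cdot t)$ satisfies

$$\prod_i\varphi(t_i)=\prod_i\varphi(t'_i)\qquad\text{for $\mathsf A$-equivalent }T,T'. \tag{2}$$

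For a nonzero $b$ that is not collinear with a column of $\mathsf A$, define two integers:

- $\kappa(\mathsf A,b)$ is the least $k$ for which two $k$-tuples are $\mathsf A$-equivalent but not $b$-equivalent.
- $d(\mathsf A,b)$ is the least $d\geq1$ for which $b^{\otimes d}$ is outside the span of the $a_j^{\otimes d}$. Equivalently, some form of degree $d$ vanishes at every $a_j$ but not at $b$.

Let $\mathsf A\setminus b$ be $\mathsf A$ without its column collinear with $b$, if there is one. Put

$$\kappa(\mathsf A)=\max_{b\ne0}\kappa(\mathsf A\setminus b,b),\qquad d(\mathsf A)=\max_{b\neq0}d(\mathsf A\setminus b,b).$$

These are finite: $d(\mathsf A)\le m$ by taking products of linear forms, and $\kappa(\mathsf A)\le2^{m-1}$ by the cube construction in the proof of Theorem 4.2.

**Example 1.** *For the $2\times2$ identity matrix, $((0,0),(u,v))$ and $((u,0),(0,v))$ are equivalent. Equation (2) then expresses independence, and $\kappa(\mathsf A,b)=2$.*

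**Example 2.** *Take the columns $(1,0),(0,1),(1,1)$ of [EK03, Example 3]. The triples $((0,1),(1,2),(2,0))$ and $((1,0),(2,1),(0,2))$ are equivalent. Distinct planar multisets of size $k$ have equal projections in at most $k$ directions [Rén52]. Hence $\kappa(\mathsf A,b)=3$ for every $b$ not collinear with a column.*

## 3. DETECTABILITY

For one additional stationary source, the critical block length can be given exactly.

**Theorem 3.1 (Detectability of a source).** *Let $b\neq0$ be collinear with no column of $\mathsf A$.*

*(i) If $k<\kappa(\mathsf A,b)$, every law is masked along $b$ at order $0$. If $k\ge\kappa(\mathsf A,b)$, only normal laws can be masked.*

*(ii) If $k<d(\mathsf A,b)$, every law with all moments finite is masked along $b$ at order $\infty$. If $k,q\ge d(\mathsf A,b)$, only normal laws can be masked at order $q$.*

*Proof.* See Appendix.

In Example 2, any fourth source can therefore be hidden in blocks of length two. No non-normal stationary source can be hidden in blocks of length three.

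## 4. IDENTIFIABILITY

When all sources may be nonstationary and the competing matrix is arbitrary, the critical length at most doubles.

**Theorem 4.1 (Identification length of any matrix).** *For every reduced $\mathsf A$,*

$$\kappa(\mathsf A)\le K_0(\mathsf A)\le2\kappa(\mathsf A),$$

*and*

$$d(\mathsf A)\le K_q(\mathsf A)\le 2d(\mathsf A)\qquad\text{for } q\ge2d(\mathsf A).$$

*Proof.* See Appendix.

Call $\mathsf A$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. Put

$$N_q=\binom{p+q-1}{q},\qquad d_0=\min\{d\geq 1:N_d\ge m\}.$$

For generic $\mathsf A$, the $d$-fold columnwise Kronecker power of $\mathsf A$ has rank $\min(m,N_d)$. Thus $d_0$ is the first power with full column rank, a quantity that also governs uniqueness in [EK03, Theorem A.2]. The following is our main result.

**Theorem 4.2 (Moments versus stationarity).** *Let $\mathsf A$ be generic and $m\ge p$.*

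*(i) For every $q$, $\;K_q(\mathsf A)\le2^{\lceil m/(p-1)\rceil+1}$.*

*(ii) If $1\le q<\infty$ and $m\ge N_q$, then $K_q(\mathsf A)>2^{(m-N_q)/(80p)}$.*

*(iii) If $q\ge2d_0+2$, then $d_0\le K_q(\mathsf A)\le2d_0+2\le 2m$.*

*Proof.* See Appendix.

In particular, for generic $\mathsf A$, $1\le q<\infty$ and $m\ge2N_q$,

$$\frac{m}{160p}<\log_2K_q(\mathsf A)\le\frac{3m}{p}.$$

For sources of finite variance, the exponential lower bound starts at $N_2=p(p+1)/2$. With all moments finite and $p$ fixed, the length is only of order $m^{1/(p-1)}$.

The lower bound follows from a stronger statement. In short blocks, the sources of $\mathsf A$ can absorb an arbitrary independent signal.

**Theorem 4.3 (Loss of identifiability).** *Let $\mathsf A$ be generic, $1\le q<\infty$, and*

$$m\ge N_q+80p\log_2k. \tag{3}$$

*(i) Let $\mathbf Y(1),\dots,\mathbf Y(k)$ be exchangeable vectors in $\mathbb R^p$ with finite moments of order $q+1$. There are proper $k$-representations $(\mathsf A,M)$ and $(\mathsf A,M')$ of order $q$ such that $\mathsf A\mathbf S+\mathbf Y$ and $\mathsf A\mathbf S'$ have the same block law, where $\mathbf S$ is independent of $\mathbf Y$.*

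*(ii) For any $\mathsf C,\mathsf C'$ such that $(\mathsf A\ \mathsf C)$ and $(\mathsf A\ \mathsf C')$ are reduced, some block law has proper $k$-representations of order $q$ with both of these matrices.*

*Proof.* See Appendix.

By (ii), knowing the number of sources does not restore identifiability. The ambiguous models are also dense: the two sets of sources in (i) may be scaled down and added to the sources of any given $k$-representation with matrix $\mathsf A$.

**Example 3.** *Let $p=2$ and let the $m$ column directions be equally spaced. The two sets of alternate vertices of a suitably rotated regular $2m$-gon are equivalent. As in Example 2, $\kappa(\mathsf A,b)=m$ for every new direction $b$. Blocks of length $m$ therefore expose every additional non-normal stationary source, without moments. After an arbitrarily small generic perturbation of $\mathsf A$, exponentially long blocks are needed.*

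## 5. ESTIMATING FUNCTIONS

Now let the data be i.i.d., as in [EK03]. Much of the robustness of square ICA comes from functions of the data whose mean vanishes at the true matrix, whatever the source distributions are [AC97].

Call a real Borel function $F$ on $(\mathbb R^p)^k$ an *estimating function* for $\mathsf A$ if $\mathrm EF(\mathbf X(1),\dots,\mathbf X(k))=0$ for all finitely supported source laws. Call it *trivial* if its average over permutations of the $k$ arguments is identically zero.

**Theorem 5.1 (Existence of estimating functions).**

*(i) For any reduced $\mathsf A$, a bounded nontrivial estimating function of $k$ samples exists if and only if $\mathsf A$ has a switching component of size $k$. It can then be chosen to have mean zero for all source laws.*

*(ii) If $\mathsf A$ is generic, $1\le q<\infty$ and (3) holds, every estimating function with $|F(x)|\le C(1+|x|)^q$ is trivial.*

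*Proof.* See Appendix.

Suppose that $\mathsf A$ is generic, $m\ge p$ and $k\le2^{(m-p)/(80p)}$. If a test based on $k$ observations has the same rejection probability for all source laws, then (ii) shows that it has this rejection probability under every distribution of $\mathbf X$. In that range there is no useful analogue of the exact permutation tests of square ICA.

## 6. CONCLUSION

The identifiability theorem of linear ICA survives arbitrary joint changes of the source distributions, provided that the blocks are long enough. Without moments, the required length is governed by switching components. With sufficiently many moments, it is governed by tensor powers of the columns. For generic matrices these lengths differ exponentially, and no fixed number of moments closes the gap.

The lower bounds are worst-case statements. Their moment condition concerns the pooled law of $\mathbf X$, and we have not treated uniform moment bounds on the individual laws $\mu_j$. The best constant in the exponent, the factor two in Theorem 4.1, and the range $d_0\le q<2d_0+2$ remain open.

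## A. PROOFS

We use three classical results.

- **Marcinkiewicz** [KLR73, Lemma 1.4.2]. A characteristic function that equals the exponential of a polynomial near the origin is normal.
- **Glaeser** [Gla63]. A symmetric $C^\infty$ function of $u_1,\dots,u_k$ is a $C^\infty$ function of the power sums $\sum_iu_i^n$, $1\le n\le k$.
- **Extension of places** [Lan02, Ch. VII, §3]. A homomorphism from a subring of a field $K$ into an algebraically closed field extends to a valuation ring of $K$, with the maximal ideal as its kernel.

### A.1. Long blocks

**Lemma A.1.** *Let $b_1,\dots,b_n$ be nonzero and pairwise non-collinear. Let $g_l$ be the logarithm, near $0$, of a characteristic function $\psi_l$. Then $\psi_1$ is normal if either of the following holds.*

*(a) $\sum_l\sum_y\nu_l(y)g_l(b_l\cdot t+\varepsilon y)=0$ for all small $t$ and $\varepsilon$, where the $\nu_l$ are finitely supported functions on $\mathbb R$ and $\nu_1\ne0$.*

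*(b) The $g_l$ are $C^d$, and $\sum_lc_lg_l^{(d)}(b_l\cdot t)=0$ for all small $t$, where $c_1\neq0$.*

*Proof.* Mollify in $t$. For each $l\ne1$, differentiate along a vector orthogonal to $b_l$ but not to $b_1$. Only the term $l=1$ remains. In case (a), also differentiate $r$ times at $\varepsilon=0$, where $\sum_y\nu_1(y)y^r\ne0$.

It follows that the mollifications of $g_1$ are polynomials of bounded degree on a fixed interval. Hence $g_1$ is a polynomial there, and Marcinkiewicz's theorem applies. □

For a form $Q$ of degree $d$, put

$$D_t(\varphi)=\varphi(t)^d\,Q(\partial)\log\varphi(t).$$

This is a homogeneous polynomial of degree $d$ in $\varphi$ and its derivatives at $t$, of total differential order $d$. It is therefore defined at zeros of $\varphi$ too. It equals the conditional mean, given $M$, of a function of $d$ observations that grows at most like $|x|^d$.

Suppose that $Q(a_j)=0$ for all $j$ and $\varphi(t)=\prod_j\hat\mu_j(a_j\cdot t)$. Then $D_t(\varphi)=0$ on $\{\varphi\ne0\}$, and by continuity on its closure. It also vanishes in the interior of $\{\varphi=0\}$, and so it vanishes everywhere. We will also use that if a sum of independent vectors has a finite moment, then so does each summand.

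The next lemma uses the familiar device of doubling the number of samples to obtain a square, as in [VS19].

**Lemma A.2.** *Let $(\mathsf A,M)$ and $(\mathsf B,N)$ be $k$-representations of one block law, not necessarily proper. Let $b$ be a column of $\mathsf B$ collinear with no column of $\mathsf A$. Its source is normal if $k\ge2\kappa(\mathsf A,b)$, or if both $k$ and the order are at least $2d(\mathsf A,b)$.*

*Proof.* In the first case, choose $T,T'$ of length $\kappa(\mathsf A,b)$ that are $\mathsf A$-equivalent but not $b$-equivalent. Put

$$D=\prod_i\varphi(t+\varepsilon t_i)-\prod_i\varphi(t+\varepsilon t_i').$$

Since $\overline{\varphi(t)}=\varphi(-t)$, the number $\mathrm E|D|^2$ is a linear combination of values of the characteristic function of the block. It is zero under $(\mathsf A,M)$ by (2), and hence under $(\mathsf B,N)$.

Thus, almost surely under $N$, $D=0$ for all rational $(t,\varepsilon)$, and by continuity for all $(t,\varepsilon)$. Taking logarithms near the origin gives condition (a) of Lemma A.1 with $b_1=b$.

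In the second case, choose $Q$ of degree $d=d(\mathsf A,b)$ vanishing at the $a_j$ but not at $b$. The number $\mathrm E|D_t(\varphi)|^2$ is the mean of an integrable function of $2d$ observations. The same argument gives condition (b), with $c_l=Q(b_l)$. □

### A.2. Short blocks

Identify $T$ with a $p\times k$ matrix. The group $G=(S_k)^m$ acts on $\mathbb R^{m\times k}$ by permuting each row separately. Two tuples $T,T'$ are $\mathsf A$-equivalent exactly when $\mathsf A^TT$ and $\mathsf A^TT'$ lie in one orbit.

For $\alpha\ge0$, let $\mathcal B_\alpha$ be the Banach algebra of Fourier transforms of complex measures $\sigma$ on a Euclidean space with

$$\|\hat\sigma\|_\alpha=\|\sigma\|_\alpha=\int(1+|x|)^\alpha\,d|\sigma|<\infty.$$

It contains the Schwartz functions, and composition with a linear map is bounded. In particular,

$$\|F(\lambda\,\cdot)\|_\alpha\le\max(1,\lambda)^\alpha\|F\|_\alpha,\qquad\lambda>0. \tag{4}$$

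A function $f$ *lifts in $\mathcal B_\alpha$* if $f(T)=F(\mathsf A^TT)$ for some $G$-invariant $F\in\mathcal B_\alpha$.

Let $\mathcal C$ be the cone of finite positive mixtures of the measures $\bigotimes_j\mu_j^{\otimes k}$. Its probability measures are exactly the laws of source blocks. It is closed under convolution and under countable sums of finite total mass.

The next lemma is a form of the signed de Finetti theorem [KS06].

**Lemma A.3.** *Every $G$-invariant finite real measure $\sigma$ can be written as $c_+-c_-$. Here $c_\pm\in\mathcal C$ are mixtures over finitely supported $\mu_j$, and $\|c_\pm\|_\alpha\le C_\alpha\|\sigma\|_\alpha$ for every $\alpha\geq0$.*

*Proof.* For $y\in\mathbb R^k$, polarization gives

$$\sum_{\pi\in S_k}\delta_{\pi y}=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}\Big(\sum_{i\in I}\delta_{y_i}\Big)^{\otimes k}.$$

Take the product of these identities over the rows of a matrix $Y$, integrate against $\sigma(dY)$, and separate the signs. Every law that occurs is supported on entries of $Y$, which gives the bounds. □

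A signed representation can be made positive by convolution. This idea goes back to the convolution quotients of Ruzsa and Székely [RS83]. Here it has to be carried out inside $\mathcal C$.

**Lemma A.4 (Masking).** *Let $P$ be a probability law on $\mathbb R^{p\times k}$. Suppose that $\hat P(T)=F(\mathsf A^TT)$ whenever $\mathsf A^TT$ is near $0$, where $F\in\mathcal B_\alpha$ is $G$-invariant. Then there are probability measures $c,c'\in\mathcal C$ with finite moments of order $\alpha$ such that*

$$(\mathsf Ac)*P=\mathsf Ac',$$

*where $\mathsf Ac$ denotes the image measure. All conditional source laws in $c$ and $c'$ have compactly supported characteristic functions, so none is normal. If $F\in\mathcal B_\alpha$ for every $\alpha$, then $c$ and $c'$ have all moments.*

*Proof.* Write $F=\hat\sigma$. Since $P$ is real, we may replace $\sigma$ by its real part. Its total mass is one.

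Take a real Schwartz function on $\mathbb R$ whose transform equals one on $[-1,1]$. Let $v$ be its $mk$-fold tensor power, dilated so that $\hat v=1$ on $[-1/\lambda,1/\lambda]^{m\times k}$. Translation is continuous in $L^1$, so $\|\sigma*v-v\|_0\to0$ as $\lambda\to\infty$. For large $\lambda$, Lemma A.3 gives

$$\sigma*v-v=c_+-c_-,$$

where $c_\pm\in\mathcal C$ have a common mass $\beta<1$.

Choose a Schwartz probability density on $\mathbb R$ whose transform is supported in $[-1/\lambda,1/\lambda]$. Let $u\in\mathcal C$ be its $mk$-fold tensor power. Since $u*v=u$, we have $\sigma*u=u*(\delta_0+c_+-c_-)$. With $w=\sum_{n\ge0}c_-^{*n}$, it follows that

$$\sigma*u*w=u*(\delta_0+c_+*w).$$

Put $c=(1-\beta)\,u*w$ and $c'=(1-\beta)\,u*(\delta_0+c_+*w)$. Both are probability measures in $\mathcal C$. The moments of $w$ are finite whenever those of $c_-$ are, because $\beta^n$ decays geometrically.

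For large $\lambda$, the assumed identity for $\hat P$ holds wherever $\hat c(\mathsf A^TT)\neq0$. Hence $\hat c(\mathsf A^TT)\hat P(T)=\widehat{c'}(\mathsf A^TT)$ for all $T$. Finally, every conditional source law has the chosen density as a convolution factor. □

The following proof uses a standard approximation argument in group algebras; compare [Rei68].

**Lemma A.5.** *If $f\in\mathcal B_0$ takes equal values at $\mathsf A$-equivalent tuples, then $f$ lifts in $\mathcal B_0$.*

*Proof.* Let $V=\{\mathsf A^TT\}$. The formula $h(g\mathsf A^TT)=f(T)$ defines a function on the union of the subspaces $gV$, $g\in G$. Its restriction to each subspace is in $\mathcal B_0$. It suffices to extend $h$ to a function in $\mathcal B_0(\mathbb R^{m\times k})$ and average over $G$.

List the subspaces as $V_1,\dots,V_r$ and extend to one more at a time. After subtracting the previous extension, we may assume that $h=0$ on $V_l$ for $l<r$. Write $h|_{V_r}=\hat\nu$ and $\gamma_l(U)=\exp(-\lambda^2\operatorname{dist}(U,V_l)^2)$.

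We claim that $\|h\gamma_l\|_{\mathcal B_0(V_r)}\to0$ as $\lambda\to\infty$. On $V_r$, the function $\gamma_l$ is the transform of a normal law $n_\lambda$. This law is nondegenerate on the orthogonal complement of $V_r\cap V_l$ in $V_r$, with covariance proportional to $\lambda^2$. Let $x'$ be the projection of $x$ on $V_r\cap V_l$. Since $h$ vanishes on that subspace, the image of $\nu$ under $x\mapsto x'$ is zero. Therefore

$$\nu*n_\lambda=\int(\delta_x-\delta_{x'})*n_\lambda\,d\nu(x),$$

and the claim follows by dominated convergence.

Now put $H=(h\circ\operatorname{proj}_{V_r})\prod_{l<r}(1-\gamma_l)$. This function vanishes on $V_1,\dots,V_{r-1}$ and has norm at most $2^{r-1}\|\nu\|_0$. For large $\lambda$, its error on $V_r$ has norm at most $\|\nu\|_0/2$. The error again vanishes on the intersections. Repeat the construction with the error and sum the resulting series. □

**Proof of Theorem 3.1.** Write $\psi=\hat\rho$ and $f(T)=\prod_i\psi(b\cdot t_i)$.

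(i) If $k<\kappa(\mathsf A,b)$, then $f$ takes equal values at $\mathsf A$-equivalent tuples. Lemmas A.5 and A.4 show that $\rho$ is masked.

Conversely, masking means that $\Phi f=\Phi'$ for two block characteristic functions with matrix $\mathsf A$. By (2), both take equal values at equivalent tuples. As $\Phi\ne0$ near the origin, $f$ has the same property there. If $k\ge\kappa(\mathsf A,b)$, apply this to $(t+\varepsilon t_i)_i$ and $(t+\varepsilon t_i')_i$, where $T,T'$ are $\mathsf A$-equivalent but not $b$-equivalent. Lemma A.1(a) shows that $\rho$ is normal.

(ii) If $k<d(\mathsf A,b)$, write $b^{\otimes n}=\sum_jc_{nj}a_j^{\otimes n}$ for $1\le n\le k$. By Glaeser's theorem, $f$ is a smooth function of the quantities

$$\sum_i(b\cdot t_i)^n=\sum_jc_{nj}\sum_i(a_j\cdot t_i)^n,\qquad 1\le n\le k.$$

Thus $f(T)=F(\mathsf A^TT)$ with $F$ smooth and $G$-invariant. Multiply $F$ by a radial cutoff and apply Lemma A.4.

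Conversely, let $k,q\ge d=d(\mathsf A,b)$ and take $Q$ as in Lemma A.2. We have $D_t(\varphi\chi)=\chi^dD_t(\varphi)+\varphi^dD_t(\chi)$. Computing the mean of $D_t$ in both representations gives

$$Q(b)\,(\log\psi)^{(d)}(b\cdot t)\,\psi(b\cdot t)^d\;\mathrm E[\varphi(t)^d]=0$$

for small $t$. The last two factors are nonzero near the origin, so Lemma A.1(b) applies. □

**Proof of Theorem 4.1.** For the lower bounds, apply Theorem 3.1 to $\mathsf A\setminus b$ and a non-normal law with all moments. This gives proper representations of one block law with matrices $\mathsf A\setminus b$ and $(\mathsf A\setminus b\ \ b)$. One of these is $\mathsf A$, up to scaling and order of columns.

For the upper bounds, Lemma A.2 shows that every column of $\mathsf B$ is collinear with a column of $\mathsf A$. Suppose that $a_j$ is missing from $\mathsf B$. Regard $(\mathsf B,N)$ as a representation with matrix $\mathsf A\setminus a_j$, giving zero sources to unused columns. Lemma A.2, with the roles exchanged, shows that source $j$ is normal. This contradicts properness. □

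### A.3. Generic projections

A point $z$ of a finite set $P$ has a *partner* in direction $j$ if $a_j\cdot z=a_j\cdot z'$ for another point $z'\in P$.

Matoušek, Přívětivý and Škovroň [MPŠ08] proved that switching components for $m$ generic planar directions have size $2^{\Omega(m/\log m)}$. Higher dimensions are considered in [DWT+25, LS26]. We need a bound that counts partners in an arbitrary set, and we prove one. It serves only as a tool, and we claim no priority for its consequences in tomography. In this and the next subsection, logarithms are to base two.

**Lemma A.6.** *If $\mathsf A$ is generic and $P\subset\mathbb R^p$ has $n$ points, there are at most $20pn\log n$ pairs $(z,j)$ such that $z$ has a partner in direction $j$.*

*Proof.* Put $e_j(P)=|P|-|a_j\cdot P|$. The number of pairs is at most $2\sum_je_j(P)$.

Fix rational linear forms $\ell_1,\dots,\ell_{2p-2}$, any $p$ of which are independent. For a multiset $Y$, let $h_\nu(Y)$ be $|Y|$ times the entropy of $\ell_\nu(z)$, with $z$ uniform in $Y$. By concavity of entropy, $h_\nu$ is superadditive under sums of multisets. Let $w(n)=\log n!-(n-1)/2$.

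We prove, by induction on $m$ and over every field $K$ of characteristic zero, that

$$\sum_{j\le m}e_j(P)\le16\,w(|P|)+2\sum_\nu h_\nu(P). \tag{5}$$

The right side is at most $(4p+12)n\log n\le10pn\log n$, so this suffices. The cases $m=0$ and $n=1$ are clear.

Choose at least $e_m(P)/2$ disjoint pairs of partners in direction $m$. A nonzero vector is annihilated by at most half of the forms. Hence some $\ell_{\nu_0}$ separates at least $e_m(P)/4$ of these pairs. Call the separated pairs *marked*.

By extension of places, $K$ has a valuation ring $O$ that contains the field $\mathbb Q(a_1,\dots,a_{m-1})$ and the coordinates of $a_m$, and in which $a_m$ reduces to $\ell_{\nu_0}$. The first $m-1$ columns remain generic in the residue field.

Translate and scale any subset $B\subset P$ with at least two points so that it lies in $O^p$ and has nonconstant reduction. The fibres $B_1,\dots,B_c$ of the reduction are the *children* of $B$. Order their sizes as $n_1\ge\dots\ge n_c$. Starting from $P$ and continuing down to singletons gives a tree. For $1\le r\le n_1$, let $\bar B_r$ be the set of residues of those children that have at least $r$ points. We claim that

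$$e_j(B)\le\sum_ie_j(B_i)+\sum_re_j(\bar B_r),\qquad j<m, \tag{6}$$

$$h_\nu(B)\ge\sum_ih_\nu(B_i)+\sum_rh_\nu(\bar B_r), \tag{7}$$

$$w(|B|)\ge\sum_iw(n_i)+\sum_rw(|\bar B_r|)+\tfrac12\min(|B|-n_1,|B|-c). \tag{8}$$

For (6), group the children by the value of $a_j$ at their residues. Different groups have disjoint projections, and each group has at least as many projected points as its largest child. Moreover, $\sum_re_j(\bar B_r)$ is the sum over groups of $\sum n_i-\max n_i$. These facts give (6).

For (7), group the children by the value of $\ell_\nu$ at their residues. By the chain rule, $h_\nu(B)$ equals $h_\nu$ of the multiset of residues plus the sum of $h_\nu$ over the groups. Superadditivity gives (7). If both points of a marked pair are singleton children of $B$, they lie in the same group for $\nu_0$. Treating them as one part improves (7), for $\nu=\nu_0$, by $2$ for each such pair.

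For (8), write $w(n)=\sum_{t\le n}\omega(t)$, where $\omega(1)=0$ and $\omega(t)=\log t-\frac12$ for $t\geq2$. Consider the Young diagram of cells $(i,r)$ with $r\le n_i$. The two sums in (8) total $\sum_{(i,r)}(\omega(i)+\omega(r))$. Number the cells of the first row and column first, and then the others lexicographically.

A cell with $i,r\ge2$ receives a number at least $ir$, and $\omega(ir)=\omega(i)+\omega(r)+\frac12$. The first row and column give the surplus

$$\log\frac{(n_1+c-1)!}{n_1!\,c!}\ge\min(n_1-1,c-1)\log\tfrac32.$$

Since $\log\frac32>\frac12$, these contributions add up to (8).

Now sum over the tree, and put

$$\Delta_w=w(n)-\sum_{B,r}w(|\bar B_r|),\qquad\Delta_h=\sum_\nu\Big(h_\nu(P)-\sum_{B,r}h_\nu(\bar B_r)\Big).$$

By (6) and induction, $\sum_{j<m}e_j(P)$ is at most the right side of (5) minus $16\Delta_w+2\Delta_h$.

Follow largest children from $P$ until the minimum in (8) equals $|B|-c$. This happens at the latest when all children are singletons. The surpluses along the path telescope, so $\Delta_w\ge(n-c)/2$ for the node reached.

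At most $2(n-c)\le4\Delta_w$ points of $P$ are not singleton children of that node. At most $\Delta_h/2$ marked pairs consist of two such children. Hence $e_m(P)/4\le4\Delta_w+\Delta_h/2$, which proves (5). □

### A.4. Lifting with moments

Fix $1\le q<\infty$ and $\alpha=q+\frac12$. For a subgroup $H\subset G$, let $\mathcal A_H$ be the Banach algebra of functions $T\mapsto F(\mathsf A^TT)$ with $F\in\mathcal B_\alpha$ invariant under $H$. It carries the quotient norm, which also satisfies (4). Constants below may depend on $\mathsf A$, $k$ and $q$.

**Lemma A.7.** *Let $L_1,\dots,L_r$ be linear maps on $\mathbb R^p$, and let $I_1,\dots,I_r\subset\{1,\dots,k\}$. Suppose that the functions*

$$\sum_{i\in I_l}e^{\mathrm i\,y\cdot L_lt_i},\qquad |y|\le1,\quad l\le r,$$

*form a bounded subset of $\mathcal A_H$. Let $F\in\mathcal B_\alpha$ be a function of variables $(u_{li})_{l\le r,\,i\in I_l}$ that is symmetric in $i$ for each $l$. Then $F((L_lt_i)_{l,i})$ belongs to $\mathcal A_H$, with norm at most $C\|F\|_\alpha$.*

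*Proof.* Write $F=\int e_Y\,d\sigma(Y)$, where $e_Y$ is the symmetrized exponential with frequency $Y$ and $\|\sigma\|_\alpha=\|F\|_\alpha$. By inclusion–exclusion over set partitions, $e_Y$ is a fixed polynomial in the given sums, evaluated at partial sums of the entries of $Y$. Its norm is therefore bounded for $|Y|\le1$. By (4), the norm is at most $C(1+|Y|)^\alpha$ for every $Y$.

This proves the assertion for finitely supported $\sigma$. Approximate a general $\sigma$ weakly by finitely supported measures with norms at most $2\|\sigma\|_\alpha$. The measures of the corresponding lifts are bounded and tight, because $\alpha>0$. A weak subsequential limit gives the required lift. □

**Theorem A.1.** *If $\mathsf A$ is generic and (3) holds, every $f\in\mathcal B_\alpha$ that is symmetric in $t_1,\dots,t_k$ lifts in $\mathcal B_\alpha$, with norm at most $C\|f\|_\alpha$.*

*Proof.* We use induction on $k$, simultaneously for all generic matrices. For $k=1$, compose $f$ with a left inverse of $\mathsf A^T$.

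Let $k\ge2$. Equivalent $k$-tuples are permutations of each other. Otherwise the support of their difference would have at most $2k$ points, each with a partner in every direction. Lemma A.6 would give $m\le20p\log(2k)$, contrary to (3).

For an index set $I$, write $E_{x,I}(T)=\sum_{i\in I}e^{\mathrm i\,x\cdot t_i}$. Write $E_x$ when $I=\{1,\dots,k\}$.

*Step 1: lifts with partial invariance.* Fix $T_0$ with at least two distinct points, and let $H$ be the stabilizer of $\mathsf A^TT_0$ in $G$. We show that every symmetric $f\in\mathcal B_\alpha$ belongs to $\mathcal A_H$, with norm at most $C\|f\|_\alpha$.

We first order the distinct points of $T_0$ as $z_1,\dots,z_r$. Let $I_l$ be the set of indices at which $z_l$ occurs, and let $k_l=|I_l|<k$. Let $J_l$ be the set of directions in which $z_l$ has no partner among the later points. We want

$$|J_l|\ge N_q+80p\log k_l. \tag{9}$$

Suppose that $n\ge2$ points remain to be ordered. Rank them by decreasing multiplicity. Those of rank greater than $n/2$ have multiplicity at most $k/\sqrt n$, and there are at least $n/2$ of them. By Lemma A.6, one of them has partners among the remaining points in at most

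$$40p\log n\le80p\log(k/k_l)$$

directions. Choose it as $z_l$. Then (9) follows from (3). The last point has no later partners, so it also satisfies (9).

We now show successively that $E_{x,I_l}$ is bounded in $\mathcal A_H$ for bounded $x$. Let $j\in J_l$, and let $I$ be the set of indices at which row $j$ of $\mathsf A^TT_0$ equals $a_j\cdot z_l$. This set is the union of $I_l$ and some earlier sets $I_{l'}$.

The function $E_{ya_j,I}$ has the $H$-invariant lift $\sum_{i\in I}e^{\mathrm iyU_{ji}}$. Subtracting the earlier terms shows that $E_{ya_j,I_l}$ is bounded in $\mathcal A_H$ for $|y|\le1$.

By (9) and the induction on $k$, the function $E_{x,I_l}$ has a bounded lift that uses only the rows $J_l$ and the indices $I_l$. Lemma A.7 therefore bounds it in $\mathcal A_H$. Summing over $l$ bounds $E_x$. A second application of Lemma A.7 completes Step 1.

*Step 2: functions vanishing near the diagonal.* Call a matrix *centred* if its rows sum to zero, and let $\Pi$ be the centring projection. It commutes with $\mathsf A^T$ and with $G$. Let $f\in\mathcal B_\alpha$ be a symmetric function of centred $T$ that vanishes for $|\mathsf A^TT|\le\frac12$. We show that

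$$\|f\circ\Pi\|_{\mathcal A_G}\le C\|f\|_\alpha. \tag{10}$$

Work in the space of centred $m\times k$ matrices, and put $V=\{\mathsf A^TT:T\text{ centred}\}$. Since equivalent tuples are permutations of each other, $\tilde f(g\mathsf A^TT)=f(T)$ is well defined on $Z=\bigcup_ggV$.

Let $\gamma_g(U)=\chi(\operatorname{dist}(U,gV))$, where $\chi$ is smooth, compactly supported and equal to one near zero. The functions

$$\theta_\Gamma=\prod_{g\in\Gamma}\gamma_g\prod_{g\notin\Gamma}(1-\gamma_g),\qquad\Gamma\subset G,$$

belong to $\mathcal B_\alpha$ and sum to one. Each $\theta_\Gamma$ vanishes on $gV$ for $g\notin\Gamma$. In particular, $\theta_\emptyset=0$ on $Z$.

If $\bigcap_{g\in\Gamma}gV=\{0\}$, then $\theta_\Gamma$ has compact support. After a fixed dilation, allowed by (4), we may assume that $\theta_\Gamma\tilde f=0$ on $Z$ for all such $\Gamma$.

For every other nonempty $\Gamma$, fix a nonzero element $g_0\mathsf A^TT_0$ of the intersection, with $T_0$ centred. Then $T_0$ has at least two distinct points. Let $F_0$ be the lift of $f\circ\Pi$ from Step 1, and put $F_\Gamma(U)=F_0(g_0^{-1}U)$.

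Let $g\in\Gamma$. Then $g_0\mathsf A^TT_0=g\mathsf A^TT_1$ for some centred $T_1$. This tuple is equivalent to $T_0$, so $T_1=\pi T_0$ for some $\pi\in S_k$, which we regard as acting on all rows. Thus $g_0^{-1}g\pi$ stabilizes $\mathsf A^TT_0$, and for every centred $T$,

$$F_\Gamma(g\pi\mathsf A^TT)=F_0(\mathsf A^TT)=f(T).$$

So $F_\Gamma=\tilde f$ on $gV$ for all $g\in\Gamma$. Consequently $\sum_\Gamma\theta_\Gamma F_\Gamma=\tilde f$ on $Z$, where the sum runs over these remaining sets $\Gamma$. Averaging over $G$ and composing with $\Pi$ proves (10).

*Step 3: the diagonal.* By Lemma A.7, it suffices to bound $E_x$ in $\mathcal A_G$ for $|x|\le1$. We have

$$E_x(T)=e^{\mathrm i\,x\cdot\bar t}E_x(\Pi T),$$

where $\bar t$ is the mean of the $t_i$. This mean is a linear function of the row means of $\mathsf A^TT$, so the first factor has a bounded lift. It remains to treat centred $T$.

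Let $\eta(T)$ be a smooth function of $|\mathsf A^TT|$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Write $E_x=p_x+R_x$, where

$$p_x(T)=\sum_{n\le q}\sum_i\frac{(\mathrm i\,x\cdot t_i)^n}{n!}.$$

Since $m\ge N_q$, the $a_j^{\otimes n}$ span the symmetric tensors for every $n\le q$. Hence $p_x$ is a $G$-invariant polynomial in $\mathsf A^TT$ with bounded coefficients, and $\eta p_x$ has a bounded lift. By (10), so does $(1-\eta)E_x$.

Finally,

$$\eta(T) R_x(T)=\sum_{l\ge0}f_l(2^lT),\qquad f_l(T)=\big(\eta(T)-\eta(2T)\big)R_x(2^{-l}T).$$

Each $f_l$ is symmetric and supported in $\frac12\le|\mathsf A^TT|\le2$. Its derivatives of any fixed order are $O(2^{-l(q+1)})$, so $\|f_l\|_\alpha\le C2^{-l(q+1)}$. By (10) and (4), the $l$th term has a lift of norm at most

$$C\,2^{l\alpha}\,2^{-l(q+1)}=C\,2^{-l/2}.$$

The series converges in $\mathcal A_G$, uniformly for $|x|\le1$. □

### A.5. The remaining theorems

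**Proof of Theorem 4.3.** (i) The characteristic function of $\mathbf Y$ is symmetric and belongs to $\mathcal B_{q+1/2}$. Apply Theorem A.1 and Lemma A.4.

(ii) Let $P$ and $P'$ be the block laws produced by $\mathsf C$ and $\mathsf C'$ with independent stationary uniform sources. By (i), we have $(\mathsf Ac_1)*P=\mathsf Ac_1'$ and $(\mathsf Ac_2)*P'=\mathsf Ac_2'$. Therefore

$$\mathsf A(c_1*c_2')*P=\mathsf A(c_1'*c_2)*P'.$$

Both representations have order $q$. They are proper because the conditional source laws for $\mathsf A$ still have compactly supported characteristic functions. □

**Proof of Theorem 4.2.** (i) We use the classical cube construction; see [MPŠ08, DWT+25]. Fix $b\neq0$, and partition the columns of $\mathsf A\setminus b$ into groups whose spans avoid $b$.

Among any $p$ columns, some $p-1$ form such a group: omit a column that has a nonzero coefficient in the expansion of $b$. Repeat this until fewer than $p$ columns remain. By the same reasoning, the remainder needs at most two groups. We obtain $n\le\lceil m/(p-1)\rceil+1$ groups.

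Choose $v_l$ orthogonal to group $l$ with $b\cdot v_l\ne0$. The even and the odd subset sums of $v_1,\dots,v_n$ form two tuples of length $2^{n-1}$. Their difference is the convolution of the measures $\delta_0-\delta_{v_l}$. Its projection is zero along every column of $\mathsf A\setminus b$ and nonzero along $b$. Hence $\kappa(\mathsf A)\le2^{\lceil m/(p-1)\rceil}$, and Theorem 4.1 applies. For a general reduced matrix, singleton groups give $\kappa(\mathsf A)\le2^{m-1}$.

(ii) Apply Theorem 4.3(i) with $k=\lfloor2^{(m-N_q)/(80p)}\rfloor$, taking $\mathbf Y$ to be a stationary uniform source along a new direction.

(iii) For $n<d_0$, the $a_j^{\otimes n}$ span all symmetric tensors. Hence $d(\mathsf A)\ge d_0$.

Suppose that $b^{\otimes(d_0+1)}=\sum_jc_ja_j^{\otimes(d_0+1)}$, where the sum runs over the columns of $\mathsf A\setminus b$. Contract with any $v$ orthogonal to $b$. Since the $a_j^{\otimes d_0}$ are independent, $c_j(a_j\cdot v)=0$ for all $j$. Varying $v$ gives $c_j=0$ for all $j$, which is impossible for $b\neq0$. Thus $d(\mathsf A)\le d_0+1$. Now apply Theorem 4.1, and note that $d_0\le m-1$. □

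**Proof of Theorem 5.1.** Suppose that $T,T'$ is a switching component. By (2), the function

$$\exp\Big(\mathrm i\sum_it_i\cdot x_i\Big)-\exp\Big(\mathrm i\sum_it'_i\cdot x_i\Big)$$

has mean zero for all source laws. Its symmetrization is nonzero, because distinct characters are linearly independent. Its real or imaginary part is therefore a bounded nontrivial estimating function.

For the converse in (i), and for (ii), let $P$ be the symmetrization of an arbitrary point mass on $(\mathbb R^p)^k$. Its transform lifts in $\mathcal B_0$ by Lemma A.5 in the first case, and in $\mathcal B_{q+1/2}$ by Theorem A.1 in the second. Taking real parts and using Lemma A.3 gives $P=\mathsf Ac_+-\mathsf Ac_-$, where $c_\pm$ are mixtures over finitely supported source laws.

In both cases $F$ is integrable with respect to $\mathsf Ac_\pm$. Both integrals vanish by Fubini's theorem. Hence $\int F\,dP=0$ for every such $P$, and $F$ is trivial. □

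## B. REFERENCES

[AC97] S. Amari and J.-F. Cardoso. Blind source separation: semiparametric statistical approach. *IEEE Trans. on Signal Processing*, 45(11):2692–2700, 1997.

[BMNV22] F. Bachoc, C. Muehlmann, K. Nordhausen, and J. Virta. Large-sample properties of non-stationary source separation for Gaussian signals. arXiv:2209.10176, 2022.

[DWT+25] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. 4th Int. Symp. on ICA and Blind Signal Separation*, Nara, Japan, 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

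[Gla63] G. Glaeser. Fonctions composées différentiables. *Annals of Mathematics*, 77:193–209, 1963.

[KLR73] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[KS06] G.J. Kerns and G.J. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19:589–608, 2006.

[Lan02] S. Lang. *Algebra*. Revised third edition, Springer, 2002.

[LS26] C.G. Lester and R.H. Sørensen. How many sorted projections determine any n points in k dimensions? arXiv:2611.06470, 2026.

[MPŠ08] J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from k projections? *SIAM Journal on Discrete Mathematics*, 22(4):1605–1623, 2008.

[MZ22] G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668, 2022.

[PC01] D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. on Signal Processing*, 49(9):1837–1848, 2001.

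[Rei68] H. Reiter. *Classical Harmonic Analysis and Locally Compact Groups*. Oxford University Press, 1968.

[Rén52] A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 3:131–142, 1952.

[RS83] I.Z. Ruzsa and G.J. Székely. Convolution quotients of nonnegative functions. *Monatshefte für Mathematik*, 95:235–239, 1983.

[VS19] R.A. Vandermeulen and C.D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5):2704–2733, 2019.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
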